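# PREFERENCE BANDITS WITH HIDDEN CALIBRATION: EXACT REGRET EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In calibrated preference bandits, a user's rating follows a logistic model whose argument is a linear utility, multiplied by a sensitivity and shifted by an offset. Both calibration values vary over time and have exponential tails, and the existing analysis shows them to the learner. We determine the cost of hiding them. For every pair of tail rates, we find the exact exponent of $T$ in the minimax regret when the offset, the sensitivity, or both are hidden. At one pair of rates where known calibration gives $T^{1/2}$, the three answers are $T^{4/7}$, $T^{2/3}$ and $T^{3/4}$. Hiding the offset sometimes leaves the exponent unchanged, whereas hiding the sensitivity always raises it. One algorithm attains every exponent without knowing the tail rates. Pairwise comparisons keep $\widetilde O(\sqrt T)$ regret throughout.

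## 1 Introduction

A rating reflects both the quality of a response and the standards of the person giving it. Anonymous (2027) models this with a contextual bandit in which an arm of utility $u$ is approved with probability $\sigma(\alpha_tu+\beta_t)$. The sensitivity $\alpha_t$ and offset $\beta_t$ have exponential tails, and regret is measured before the link. That work gives near-optimal regret rates for a learner that is told $(\alpha_t,\beta_t)$ before each decision.

Users seldom report how attentive or demanding they are. We therefore ask how much each of the two values is worth to the learner. Neither affects the ranking of the arms, but hiding them changes the noise. A round with a large score $|s|$ has a signal of order $e^{-|s|}$. If the learner can recognize the round, its variance is also of order $e^{-|s|}$. If not, the round can be masked by others that add variance and almost no signal. The tails limit the supply of masking rounds, and the limit depends on which value is hidden.

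Let $A$ and $B$ be the tail scales of the sensitivity and the offset. We prove that, for fixed dimension $d$ and number of arms $K$, the minimax regret of ratings is $\widetilde\Theta(T^{\gamma/(1+\gamma)})$, with $\gamma$ given in Table 1. The first row is due to Anonymous (2027).

**Table 1: The index $\gamma$ in the four regimes.**

| Hidden | $\gamma$ | Regret at $A=B=\frac12$ |
|---|---|---|
| Neither | $\max\{1,\ A+B\}$ | $T^{1/2}$ |
| Offset | $\max\{1,\ A+B,\ 2B+\frac{2AB}{1+B}\}$ | $T^{4/7}$ |
| Sensitivity | $\max\{1+2A,\ 2A+B,\ \frac{A(1+2B)}{1+A}\}$ | $T^{2/3}$ |
| Both | $1+2A+2B$ | $T^{3/4}$ |

Our contributions are the following.

- **One Adaptive Algorithm (DEPTHGAP):** It forecasts rating probabilities and explores at a rate set by the forecast gap and by the geometric depth of the context among earlier ones. It attains every row of Table 1 without knowing $A$ or $B$.
- **Matching Lower Bounds:** Every exponent is optimal for all $A,B>0$, already with two arms and one context.
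- **Necessity of the Linear Structure:** With a hidden offset and light tails, the linear model permits $\widetilde O(\sqrt T)$ regret. A general class of polynomially many candidate utility functions does not.

**Comparison with related work.** BinPilot (Anonymous, 2027) needs both calibration values to form its bins and its likelihood. EXP4 (Auer et al., 2002) needs neither. After extreme rounds are discarded, its guarantee yields the last exponent of Table 1, which both middle rows strictly improve for all $A,B$. Krishnamurthy et al. (2018) allow a hidden additive baseline, which causes no saturation. Single-index bandits (Kang et al., 2025; Dey et al., 2026) have an unknown but fixed link and measure regret after it. Unknown rating standards have been studied for ranking and offline learning (Wang & Shah, 2019; Ji et al., 2023; Villemaud et al., 2025). General methods for adversarial nuisance (Chen & Rakhlin, 2025; Liu et al., 2025) combine a one-round complexity with the logarithm of the number of hypotheses. Proposition 3.4 shows that our hidden-offset rate needs more information about the class than this logarithm.

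Our algorithm builds on three earlier ideas. The forecaster adapts defensive forecasting (Vovk et al., 2005), the minimax proof of calibration (Hart, 2025), and event-conditional unbiasedness (Noarov et al., 2023) to bandit feedback. The exploration rule is a form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021). The layers that define depth resemble the subsequences in the eluder argument of Russo & Van Roy (2013) and the online coresets of Woodruff & Yasuda (2022). The new step is to let depth set the exploration rate.

## 2 Preliminaries and Problem Formulation

**Notation.** Let $\sigma(x)=1/(1+e^{-x})$ and $x_+=\max\{x,0\}$. For $x>0$, let $\lceil x\rceil_2$ be the least integer power of two that is at least $x$, and put $\lceil0\rceil_2=0$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O$ hide constants depending only on $A,B,C$ below. The symbol $\widetilde O$ also hides powers of $\log(dKT/\delta)$.

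### 2.1 Problem Setup

**Scores and feedback.** There are $K\ge2$ arms with unknown parameters $\theta_i\in\mathbb R^d$. Round $t\in[T]$ has a context $z_t\in\mathbb R^d$, a sensitivity $\alpha_t>0$ and an offset $\beta_t\in\mathbb R$. We normalize $\|z_t\|_2,\|\theta_i\|_2\le1$ and write
$$u_{t,i}=\langle z_t,\theta_i\rangle,\qquad s_{t,i}=\alpha_tu_{t,i}+\beta_t,\qquad \mu_{t,i}=\sigma(s_{t,i}).$$
The *regime* specifies which of $\alpha_t,\beta_t$ are revealed together with $z_t$. Hidden values are never observed. The learner plays $a_t$ and receives $R_t\sim\mathrm{Bernoulli}(\mu_{t,a_t})$. In the pairwise protocol it plays $(a_t,a'_t)$, possibly with $a_t=a'_t$, and receives a Bernoulli variable of mean $\sigma(s_{t,a_t}-s_{t,a'_t})$.

The sequence $(z_t,\alpha_t,\beta_t)_{t\le T}$ does not depend on actions or feedback. Our upper bounds hold for every such sequence satisfying the assumption below. Our lower bounds use i.i.d. contexts and calibration determined by the context history and its length, as in Anonymous (2027).

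**Objective.** With $s_t^\star=\max_is_{t,i}$, define
$$\mathrm{Reg}_{\rm pt}(T)=\sum_t(s_t^\star-s_{t,a_t}),\qquad \mathrm{Reg}_{\rm pr}(T)=\sum_t\Big(s_t^\star-\tfrac12(s_{t,a_t}+s_{t,a'_t})\Big).$$

**Assumption 2.1 (Tails).** There are $A,B>0$ and $C>1$ such that, for all $x\ge0$,
$$|\{t:\alpha_t\ge x\}|\le CTe^{-x/A},\qquad |\{t:|\beta_t|\ge x\}|\le CTe^{-x/B}.$$

In the notation of Anonymous (2027), $A=LS/a$, $B=1/b$ and $\rho_{\rm pt}=1/(A+B)$. Put $H=1+A\log(CT)$, so that $\alpha_t\le H$ for every $t$.

## 3 The Algorithm

### 3.1 The common framework

In each round, DEPTHGAP draws a forecast $f_t$ of $\mu_t$ from $\mathcal F=\{0,1/T,\dots,1\}^K$. We first describe how a forecast determines the action, and then how it is drawn.

**Labels.** The regime enters only through a label $o_t$. If the sensitivity is revealed, the label records $\lceil\alpha_t\rceil$ and $\bar\alpha=\lceil\max\{\alpha_t,1/T\}\rceil_2$. If the offset is revealed, it records $\lfloor\beta_t\rfloor$. Labels are numbered within $[T]$ in order of first appearance, so their range need not be known.

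**Types.** Given a forecast $f$, the *leader* $i$ is the first arm maximizing $f_i$. For each $j\ne i$, set
$$g=\lceil f_i-f_j\rceil_2,\qquad v=\lceil\min\{f_i,1-f_j\}\rceil_2 .$$
Then $g\le v\le1$. The *type* of arm $j$ consists of $(o_t,i,j,g,v)$ and a bit recording whether $f_i\le1-f_j$.

**Depth and cells.** Each type stores its past contexts in layers $1,2,\dots$. A layer has the matrix $U=T^{-2}I+\sum z_sz_s^\top$, summed over its contexts. It *covers* $z$ if it is nonempty and $z^\top U^{-1}z\le1$. The *depth* of $z_t$ is the index of the first layer that does not cover it.

If the depth lies in $[2^k,2^{k+1})$, the round belongs to the *cell* $(\text{type},k)$. Each round thus belongs to $K-1$ cells, one for each $j\neq i$. The *capacity* of the cell is
$$n=\nu2^k,\qquad \nu=1+\lceil d\log_2(1+T^3)\rceil .$$

**Action selection.** With $\Lambda$ specified below, each cell has parameters $w>0$, $q$ and $\eta$ defined by
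$$nw^2=\Lambda(v+w),\qquad q=\frac{w}{g+w},\qquad \eta=\frac{g+w}{64(v+w)}. \tag{1}$$
Arm $j\ne i$ is played with probability $p_{t,j}=q/K$, where $q$ belongs to its cell. The leader receives the remaining probability, which is at least $1/K$.

**Tests.** Let $\mathcal N$ be a $1/(8T)$-net of the unit ball with $|\mathcal N|\le(17T)^d$. A *region* is a set
$$Z=\{z:\langle z,\vartheta\rangle\in J,\ \langle z,\vartheta-\vartheta'\rangle\in J'\},$$
where $\vartheta,\vartheta'\in\mathcal N$ and $J,J'$ are half-open intervals with endpoints in $T^{-1}\mathbb Z\cap[-4,4]$. A *test* consists of a cell, a region, one of the cell's arms $a\in\{i,j\}$, and a sign $\xi$. It is *active* when the round belongs to its cell and the context lies in its region.

Let $\mathcal T$ be the set of tests. For a confidence parameter $\delta\in(0,1)$, put
$$D=2\log(12|\mathcal T|/\delta)=O\big(d\log T+\log(K/\delta)\big),\qquad \Lambda=128KD.$$
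Every test $\tau$ has a wealth $W_\tau$, initially one. In round $t$ its wealth is multiplied by $1+Y_t$, where $Y_t=0$ if the test is inactive, and otherwise
$$Y_t=\xi\eta\,\frac{q}{Kp_{t,a}}\,\mathbf 1\{a_t=a\}\,(R_t-f_{t,a}). \tag{2}$$

**Forecasting.** Let $\psi_{t,a}(f)$ be the sum of $W_\tau\xi\eta q/K$ over the tests with arm $a$ that forecast $f$ would activate. The learner chooses a distribution $Q_t$ on $\mathcal F$ such that
$$\max_{\mu\in[0,1]^K}\ \mathbb E_{f\sim Q_t}\langle\psi_t(f),\mu-f\rangle\le\frac1T\sum_\tau W_\tau . \tag{3}$$

> **Algorithm 1: One round of DEPTHGAP**
> 1. Observe $z_t$ and form the label $o_t$.
> 2. Find $Q_t$ satisfying (3), and draw $f_t\sim Q_t$.
> 3. Compute the leader and the $K-1$ cells. Play $a_t\sim p_t$ and observe $R_t$.
> 4. Update the wealths using (2).
> 5. In each of the $K-1$ types, store $z_t$ in the layer given by its depth.

**Lemma 3.1 (Forecast accuracy).** *Condition (3) is always feasible. With probability at least $1-\delta/2$, the following holds for every cell and region. If $\mathcal S$ is the set of rounds of the cell whose contexts lie in the region, then*
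$$\Big|\sum_{t\in\mathcal S}(\mu_{t,a}-f_{t,a})\Big|\le\frac{|\mathcal S|\,g}{8}+2nw\qquad\text{for }a\in\{i,j\}.$$

Appendix A contains the proof.

### 3.2 Pointwise and pairwise guarantees

**Theorem 3.2 (Regret upper bounds).** *In each regime, under Assumption 2.1, DEPTHGAP satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_{\rm pt}(T)\le\widetilde O\big((dK)^{5/2}\,T^{\gamma/(1+\gamma)}\big),$$
*where $\gamma$ is given in Table 1. The algorithm does not use $A$, $B$ or $C$.*

The proof is in Appendix B.

**Remark 3.1 (Why depth helps).** The dangerous rounds are those on which the leader is wrong by a large utility gap that saturation conceals. By linearity, a deep context with a large gap is preceded by many contexts of the same type with comparable gaps, one in each earlier layer. Assumption 2.1 limits how saturated all of these can be. When the sensitivity is revealed, we can therefore charge the leader's mistakes to the exploration on those earlier rounds.

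**Theorem 3.3 (Regret lower bounds).** *Fix $A,B>0$, $C>1$ and a regime. For all $d\ge1$, $K\ge2$ and sufficiently large $T$, every algorithm has an instance satisfying Assumption 2.1 on which*
$$\mathbb E[\mathrm{Reg}_{\rm pt}(T)]\gtrsim T^{\gamma/(1+\gamma)}/\log T .$$

**Remark 3.2 (Which value matters more).** Hiding the offset leaves the exponent unchanged exactly when
$$2B+\frac{2AB}{1+B}\le\max\{1,A+B\}.$$
Hiding the sensitivity always raises it, because $2A+\max\{1,B\}>\max\{1,A+B\}$. Either value can be the more useful one to reveal. The two synthetic settings of Anonymous (2027) have $(A,B)=(\frac12,\frac12)$ and $(\frac12,20)$. The sensitivity is worth more in the first, and the offset in the second.

For small $A$ and $B$, Theorem 3.2 gives $\widetilde O(\sqrt T)$ regret with a hidden offset. In that bound, $d$ cannot be replaced by the logarithm of the number of candidate parameters.

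**Proposition 3.4 (Finite classes are harder).** *Let only the offset be hidden, and let $0<B\le1$. For large $T$, there is a known set of $N+1$ candidate parameter pairs, with $N=\lceil T^{1/(2+B)}\rceil$, $K=2$ and $d=N+1$, on which every algorithm has worst-case expected regret $\gtrsim T^{(1+B)/(2+B)}$ under Assumption 2.1.*

For contrast, we record a direct consequence of the sparring method of Dudík et al. (2015).

**Proposition 3.5 (Comparisons).** *Even with both values hidden, a learner that does not know $A,B,C$ can achieve $\mathbb E[\mathrm{Reg}_{\rm pr}(T)]\le\widetilde O(K\sqrt{dT})$.*

These three results are proved in Appendix C.

## 4 Conclusion

We have determined the minimax horizon exponent of calibrated ratings in all four regimes and for all tail rates. With known calibration, comparisons have a smaller exponent than ratings only when $A+B>1$. With a hidden sensitivity, they have a smaller exponent for all $A$ and $B$. We do not claim that the factor $(dK)^{5/2}$ is optimal, and DEPTHGAP runs in polynomial time only for fixed $d$ and $K$.

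## REFERENCES

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Anonymous. Context-aware preference bandits with heterogeneous human feedback. Under review at *ICLR*, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

D. Dey, S. Bhore, and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.

M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

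D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

S. Hart. Calibrated forecasts: The minimax proof. In *Matching, Dynamics and Games for the Allocation of Resources*. Springer, 2025.

D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 2000.

X. Ji, H. Wang, M. Chen, T. Zhao, and M. Wang. Provable benefits of policy learning from human preferences in contextual bandit problems. arXiv:2307.12975, 2023.

Y. Kang, M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou, and Y. Li. Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751, 2025.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

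G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

O. Villemaud, S. Sankagiri, and M. Grossglauser. Ranking items from discrete ratings: The cost of unknown user thresholds. arXiv:2510.01871, 2025.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

J. Wang and N. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS*, 2019.

D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.

## A Forecast Accuracy

*Proof of Lemma 3.1.* Write $W=\sum_\tau W_\tau$. Since $|Y_t|\le1/64$, all wealths stay positive, and $\|\psi_t(f)\|_1\le W$. For a given $\mu$, the nearest $f\in\mathcal F$ satisfies $\langle\psi_t(f),\mu-f\rangle\le W/T$. The objective in (3) is affine in each of $Q_t$ and $\mu$, so the minimax theorem gives feasibility.

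Given $f_t$, the expected change of $W$ is $\langle\psi_t(f_t),\mu_t-f_t\rangle$. Hence the final total wealth has mean at most $e|\mathcal T|$. With probability at least $1-\delta/4$, every final $W_\tau$ is at most $4e|\mathcal T|/\delta$.

Let $\mathbb E_t$ denote expectation given the past and $f_t$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Thus, for each test, the variable
$$W_\tau^{-1}\exp\sum_t\big(\mathbb E_tY_t-2\mathbb E_tY_t^2\big)$$
is the final value of a nonnegative supermartingale started at one. By Markov's inequality and a union bound, all these variables are at most $4|\mathcal T|/\delta$ with probability at least $1-\delta/4$. On the two events, every test satisfies
$$\sum_t\big(\mathbb E_tY_t-2\mathbb E_tY_t^2\big)\le D. \tag{4}$$

Fix a cell, a region and $a\in\{i,j\}$. Put $m=|\mathcal S|$, $p=q/K$ and $\mathcal E=\sum_{\mathcal S}(\mu_{t,a}-f_{t,a})$. The bit in the type ensures that either $f_{t,a}\le v$ throughout the cell or $1-f_{t,a}\le v$ throughout. For $R\sim\mathrm{Bernoulli}(\mu)$, the first case gives
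$$\mathbb E(R-f)^2\le\mu+f\le(\mu-f)+2v.$$
By symmetry, the second gives $\mathbb E(R-f)^2\le(f-\mu)+2v$. Since $p_{t,a}\ge p$, in both cases
$$\sum_t\mathbb E_tY_t=\xi\eta p\,\mathcal E,\qquad \sum_t\mathbb E_tY_t^2\le\eta^2p\,(|\mathcal E|+2mv).$$
Apply (4) to the test whose sign is that of $\mathcal E$. By (1),
$$|\mathcal E|\le8\eta mv+\frac{2D}{\eta p}\le\frac{m(g+w)}8+nw .$$

It remains to show that $m\le n$. Every insertion into a nonempty layer at least doubles $\det U$, and $\det(T^2U)\le(1+T^3)^d$. So a layer holds at most $\nu$ contexts. A cell consists of $2^k$ layers and therefore holds at most $n$ rounds. ∎

## B Regret Upper Bounds

We work on the event of Lemma 3.1. We assume $T\ge2H$, since otherwise $T$ is bounded by a constant. Let $n_o$ be the total number of rounds with label $o$. If a cell with label $o$ is nonempty, the first $2^k$ layers of its type are nonempty, so
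$$n\le\nu n_o. \tag{5}$$

### B.1 Blocks

Fix a cell with arms $i,j$, and choose $\vartheta,\vartheta'\in\mathcal N$ nearest to $\theta_i,\theta_j$. Let $J$ range over consecutive intervals of length $\lceil T/H\rceil/T$ that start at $-1$ and cover $[-1,1]$. Let $J'$ range over $[\Delta,2\Delta)$ and $[-2\Delta,-\Delta)$, for $\Delta\in\{1/T,2/T,4/T,\dots\}\cap(0,2]$.

These choices give $P=O(\log^2T)$ disjoint regions. The nonempty sets of rounds that they cut out of the cell are its *blocks*. Every round of the cell with $|u_{t,i}-u_{t,j}|>2/T$ lies in a block. Within a block $\mathcal S$, the difference $u_{t,i}-u_{t,j}$ has constant sign, and
$$\Delta/2\le|u_{t,i}-u_{t,j}|\le3\Delta,\qquad |s_{t,i}-\alpha_tx-\beta_t|\le2, \tag{6}$$
where $x\in[-1,1]$ is the value of $u_{t,i}$ at any fixed round of the block. Call the block *wrong* if $u_{t,j}>u_{t,i}$ on it. Define its size, signal and noise by
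$$m=|\mathcal S|,\qquad G=\sum_{\mathcal S}|\mu_{t,i}-\mu_{t,j}|,\qquad V=G+\min\Big\{\sum_{\mathcal S}\mu_{t,i},\ \sum_{\mathcal S}(1-\mu_{t,i})\Big\}.$$

**Lemma B.1.** *Every block satisfies $(qG)^2\le160\Lambda nV/m$. A wrong block also satisfies $G^2\le160\Lambda nV/m$ and $m\le17qn$.*

*Proof.* The sum of $f_{t,i}-f_{t,j}$ over $\mathcal S$ lies in $[mg/2,mg]$. Lemma 3.1 gives $G\le\frac54mg+4nw\le4n(g+w)$, so $qG\le4nw$.

On a wrong block it gives $G+mg/2\le mg/4+4nw$. Hence $G\le4nw$ and $m(g+w)\le17nw$. The latter is the bound on $m$.

Let $\Gamma$ denote $qG$, or $G$ if the block is wrong. Then $\Gamma\le\min\{4nw,V\}$. Since $f_{t,i}$ and $1-f_{t,j}$ are at least $v/2$, and $g\le v$, Lemma 3.1 also yields
$$V\ge\min\Big\{\sum_{\mathcal S}\mu_{t,i},\ \sum_{\mathcal S}(1-\mu_{t,j})\Big\}\ge\frac{mv}3-2nw .$$
Therefore
$$(nw)^2=\Lambda n(v+w)\le\frac{\Lambda n}m\,(3V+7nw).$$
If $nw\le V$, then $\Gamma^2\le16(nw)^2\le160\Lambda nV/m$. Otherwise $nw\le10\Lambda n/m$, and $\Gamma^2\le4nwV\le40\Lambda nV/m$. ∎

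### B.2 From weak signal to small regret

The next lemma produces the exponents of Table 1.

**Lemma B.2.** *Let $\mathcal S$ be a block with label $o$, where $\bar\alpha\ge2/T$ if the sensitivity is revealed. Let $\omega\in(0,1]$ and $X\ge1$, and suppose that*
$$(\omega G)^2\le\begin{cases}XV&\text{if the sensitivity is revealed,}\\ Xn_oV/m&\text{if it is hidden.}\end{cases}$$
*Then*
$$r:=\omega\sum_{\mathcal S}\min\{1,\alpha_t\Delta\}\lesssim\sqrt{HX}\;T^{\gamma/(1+\gamma)}.$$

*Proof.* Write $s_t=s_{t,i}$ and $b_t=\omega\min\{1,\alpha_t\Delta\}\le1$, so that $r=\sum_{\mathcal S}b_t\le\omega m$. Put $M=T/r\ge1$ and $h=\omega G/r$. It suffices to prove
$$r^2\lesssim HXT\,M^{\gamma-1}, \tag{7}$$
because this rearranges to $r^{1+\gamma}\lesssim HXT^\gamma$, and $\gamma\ge1$.

We use two facts. First, $\sigma'\ge e^{-|s|}/(4e)$ within distance one of $s$. Together with (6), this gives
$$h\gtrsim\frac1r\sum_{\mathcal S}b_te^{-|s_t|}. \tag{8}$$
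Second, by Assumption 2.1, for any $0<\kappa\le T$, all but at most $\kappa/2$ rounds satisfy
$$e^{\alpha_t}\lesssim(T/\kappa)^A,\qquad e^{|\beta_t|}\lesssim(T/\kappa)^B. \tag{9}$$
For $\kappa=r$, the rounds of $\mathcal S$ satisfying (9) carry at least half of the weight $\sum b_t$.

Negating $s_t$, $x$ and $\beta_t$ together preserves $V$, (6), (8) and (9). We call this *reflection*. With or without it, $V\le G+\sum_{\mathcal S}\sigma(s_t)$.

**Case 1: both values are hidden.** Here $V\le2m$, so $r^2h^2\le2XT$. By (8) and (9) with $\kappa=r$, we have $h\gtrsim M^{-A-B}$. Thus $r^2\lesssim XTM^{2A+2B}$, which implies (7).

**Case 2: the sensitivity is revealed.** Put $M_0=T/m\le M$. We will show that
$$V/(mh^2)\lesssim M_0^\gamma. \tag{10}$$
The hypothesis then gives $r^2\le XV/h^2\lesssim XTM_0^{\gamma-1}$, and (7) follows.

The sensitivities in $\mathcal S$ differ by at most one and by at most a factor of two. Hence $b_t\asymp r/m$, and (8) becomes $mh\gtrsim\sum_{\mathcal S}e^{-|s_t|}$. Also $G=hr/\omega\le mh$.

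Reflect so that $x\le0$, and put $y=\exp(-x\min_{\mathcal S}\alpha_t)$. Then $s_t=\beta_t-\log y+O(1)$. By (9) with $\kappa=m$,
$$y\lesssim M_0^A,\qquad \lambda:=hyM_0^B\gtrsim1.$$
In particular, $1/h\lesssim M_0^{A+B}$.

If the offset is also revealed, the scores $s_t$ lie within $O(1)$ of each other. Then $V\lesssim mh$, and (10) holds.

If the offset is hidden, let $\pi m$ be the number of rounds of $\mathcal S$ with $s_t>0$. Then $V\lesssim m(h+\pi)$, so it remains to bound $\pi/h^2$ when $\pi>0$. By (9) with $\kappa=\pi m$, at least half of these rounds have $e^{-s_t}\gtrsim y(\pi/M_0)^B$. Hence
$$h\gtrsim y\,\pi^{1+B}M_0^{-B},\qquad\text{that is,}\qquad \pi\lesssim(\lambda/y^2)^{1/(1+B)}.$$
Since $\lambda\gtrsim1$,
$$\frac\pi{h^2}=\frac{\pi y^2M_0^{2B}}{\lambda^2}\lesssim y^{\frac{2B}{1+B}}M_0^{2B}\lesssim M_0^{2B+\frac{2AB}{1+B}}.$$
This proves (10).

**Case 3: only the sensitivity is hidden.** The offsets with label $o$ lie in a unit interval on one side of zero. Reflect so that they are nonpositive, and let $y\ge1$ be the least value of $e^{|\beta_t|}$ among them. On $\mathcal S$ we then have $s_t=\alpha_tx-\log y+O(1)$ and $s_t\le\alpha_tx+2$.

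Assumption 2.1 gives $r\le n_o\le CTy^{-1/B}$, so $y\lesssim M^B$. Consequently, for every fixed $c\ge0$,
$$n_oy^c\lesssim T\,M^{(cB-1)_+}. \tag{11}$$

Put $b=\omega\min\{1,\Delta\}$. Then $r\le Hbm$, and $b_t\ge b$ whenever $\alpha_t>1$. Let $N$ count the rounds of $\mathcal S$ with $\alpha_t>1$ and $s_t>2$, and put $\pi=bN/r\le1$.

In $\sum_{\mathcal S}\sigma(s_t)$, the rounds with $\alpha_t\le1$ contribute $O(m/y)$. Those with $\alpha_t>1$ and $s_t\le2$ contribute $O(hr/b)$ by (8). The others contribute at most $N$. Since also $G\le hr/b$, we obtain $V/m\lesssim H(1/y+h+\pi)$. The hypothesis becomes
$$r^2\lesssim HXn_o\Big(\frac1{yh^2}+\frac1h+\frac\pi{h^2}\Big). \tag{12}$$

By (8) and (9) with $\kappa=r$, we have $h\gtrsim M^{-A}/y$. The first two terms in parentheses are thus $O(yM^{2A})$. By (11),
$$n_oyM^{2A}\lesssim TM^{2A+(B-1)_+}\le TM^{\gamma-1}.$$

For the last term, suppose $\pi>0$. Some score exceeds $2$, so $x>0$. Therefore $|s_t|\le\max\{\alpha_t,\log y\}+O(1)$ throughout $\mathcal S$, and the bound on $h$ improves to
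$$h\gtrsim\min\{M^{-A},1/y\}.$$
If $y\le M^A$, then $n_o\pi/h^2\lesssim TM^{2A}\le TM^{\gamma-1}$.

Otherwise $\lambda:=hy\gtrsim1$. Apply (9) with $\kappa=N\ge\pi r$. At least half of the $N$ rounds have $e^{-s_t}\gtrsim ye^{-\alpha_t}\gtrsim y(\pi/M)^A$. By (8),
$$h\gtrsim y\,\pi^{1+A}M^{-A},\qquad\text{that is,}\qquad \pi\lesssim(\lambda M^A/y^2)^{1/(1+A)}.$$
Using $\lambda\gtrsim1$ and (11),
$$\frac{n_o\pi}{h^2}\lesssim n_o\,y^{\frac{2A}{1+A}}M^{\frac A{1+A}}\lesssim T\,M^{\max\left\{\frac A{1+A},\ \frac{A(1+2B)}{1+A}-1\right\}}\le TM^{\gamma-1}.$$
Substituting these bounds in (12) proves (7). ∎

### B.3 Proof of Theorem 3.2

Let $q_j$ be the parameter of arm $j$'s cell in round $t$. Given $f_t$, the expected regret of the round is at most
$$\sum_{j\ne i}\big[(s_{t,j}-s_{t,i})_++q_j(s_{t,i}-s_{t,j})_+\big].$$
Charge the $j$th term to the cell of arm $j$, and call a cell's total charge its *cost*. Only $O(\log^2T)$ labels occur, so $\widetilde O(K^2)$ cells are nonempty. We show that each costs $\widetilde O(d^{5/2}K^{1/2}T^{\gamma/(1+\gamma)})$.

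The rounds outside all blocks cost at most $2H$ per cell. We will also use
$$\alpha_t\Delta\le2H\min\{1,\alpha_t\Delta\}. \tag{13}$$

**Hidden sensitivity.** For each block, take $\omega=1$ if it is wrong and $\omega=q$ otherwise. By (6) and (13), it costs at most $6Hr$. By Lemma B.1 and (5), Lemma B.2 applies with $X=160\Lambda\nu=\widetilde O(d^2K)$. Summing over the blocks proves the claim.

**Revealed sensitivity.** Let $\Delta^\star$ be the largest value of $|u_{t,i}-u_{t,j}|$ in the cell. If $k=0$, or $\bar\alpha<2/T$, or $\Delta^\star\le4\sqrt\nu/T$, the cell costs $O(H\nu)$. Assume that none of these holds.

The cell has at most $n$ rounds, and each wrong block has at most $17qn$. Its cost is therefore at most
$$2H+(1+17P)\,qn\,\bar\alpha\Delta^\star. \tag{14}$$

Consider the preceding cell $(\text{type},k-1)$. It has capacity $n/2$. Its exploration parameter $q'$ is at least $q$, because $w$ decreases with $n$. Each of its $2^{k-1}$ layers covered the context attaining $\Delta^\star$ when that context arrived. For each such layer, with $U$ taken at that time, Cauchy–Schwarz gives
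$$(\Delta^\star)^2\le(\theta_i-\theta_j)^\top U(\theta_i-\theta_j)\le\frac4{T^2}+\nu\max_{s\in\text{layer}}(u_{s,i}-u_{s,j})^2 .$$
So each layer contains a round with utility gap at least $\Delta^\star/(2\sqrt\nu)>2/T$. These rounds lie in blocks. By the pigeonhole principle and (6), some block of the preceding cell has
$$m\ge\frac n{2\nu P},\qquad \Delta\ge\frac{\Delta^\star}{6\sqrt\nu}.$$

By Lemma B.1, Lemma B.2 applies to this block with $\omega=q'$ and $X=160\Lambda\nu P$. Its sensitivities exceed $\bar\alpha/2$, so (13) gives $r\ge qm\bar\alpha\Delta/(4H)$. Hence
$$qn\,\bar\alpha\Delta^\star\lesssim HP\nu^{3/2}r\le\widetilde O\big(d^{5/2}K^{1/2}T^{\gamma/(1+\gamma)}\big).$$
With (14), this proves the claim.

Finally, the regret of each round lies in $[0,2H]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ the realized regret exceeds the sum of its conditional means by at most $O(H\sqrt{T\log(2/\delta)})$. This term is absorbed because $\gamma\ge1$. ∎

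## C Lower Bounds and Comparisons

### C.1 Proof of Theorem 3.3

**Instances.** Put $M=T^{1/(1+\gamma)}$ and $\ell=\log M$, so that $T/M=M^\gamma$. The context is always $e_1$. In environment $k\in\{1,2\}$, arm $k$ has utility $x_+$ and every other arm has utility $x_-=x_+-1/\ell$.

Table 2 has one row for each term in Table 1. Choose a row whose term attains the maximum for the given regime. By breaking ties, we use row 3 only if $\gamma>A+B$, and row 6 only if $\gamma>2A+B$. Take $x_+=1$ in row 6 and $x_-=-1$ in all other rows.

In each of the first $n=\lfloor n_0/4\rfloor$ rounds, independently, $(\alpha_t,\beta_t)$ takes the second value with probability $\pi$ and the first value otherwise. Later rounds have $(\alpha_t,\beta_t)=(1/T,0)$. The revealed values are deterministic in every case.

**Table 2: Hard instances.** Here $\zeta=\frac{2A}{1+B}$ and $\zeta'=\frac{2B-A}{1+A}$.

| Row | $\gamma$ | $n_0$ | First value | Second value | $\pi$ | $v_0$ | $g_0$ |
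|---|---|---|---|---|---|---|---|
| 1 | $1$ | $T$ | $(\ell/M,0)$ | none | $0$ | $1$ | $M^{-1}$ |
| 2 | $A+B$ | $T/M$ | $(A\ell,-B\ell)$ | none | $0$ | $M^{-A-B}$ | $M^{-A-B}$ |
| 3 | $2B+\frac{2AB}{1+B}$ | $T/M$ | $(A\ell,-B\ell)$ | $(A\ell,(1+\zeta)B\ell)$ | $M^{-\zeta}$ | $M^{-\zeta}$ | $M^{-A-B}$ |
| 4 | $1+2A$ | $T$ | $(1/T,0)$ | $(A\ell,0)$ | $M^{-1}$ | $1$ | $M^{-1-A}$ |
| 5 | $2A+B$ | $T/M$ | $(1/T,-B\ell)$ | $(A\ell,-B\ell)$ | $1/2$ | $M^{-B}$ | $M^{-A-B}$ |
| 6 | $\frac{A(1+2B)}{1+A}$ | $T/M$ | $(1,-B\ell)$ | $((1+\zeta')A\ell,-B\ell)$ | $M^{-\zeta'}$ | $M^{-\zeta'}$ | $M^{-B}$ |
| 7 | $1+2A+2B$ | $T$ | $(1/T,0)$ | $(A\ell,-B\ell)$ | $M^{-1}$ | $1$ | $M^{-1-A-B}$ |

In row 6, the condition $\gamma>2A+B$ implies $B>2A$, so $\zeta'>0$.

**Indistinguishability.** Averaged over the calibration, the first $n$ rounds form a Bernoulli bandit with means $\bar\mu_\pm=\mathbb E\,\sigma(\alpha x_\pm+\beta)$. We claim that
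$$v_0\lesssim\bar\mu_\pm\le3/4,\qquad \bar\mu_+-\bar\mu_-\lesssim g_0,\qquad n_0g_0^2/v_0=1. \tag{15}$$
The first value has probability at least $1/2$ and gives nonpositive scores, which yields $\bar\mu_\pm\le3/4$. Under either value, the two scores differ by $\alpha/\ell=O(1)$. A value with score $s$ therefore contributes at most its probability times $O(e^{-|s|}\alpha/\ell)$ to $\bar\mu_+-\bar\mu_-$. Substitution now gives (15) in rows 1, 2, 4, 5 and 7.

In row 3, $\gamma+\zeta=2A+2B$. The second value gives the positive score $(\gamma-A-B)\ell+O(1)$. It contributes order $M^{-\zeta}$ to the means and order $M^{-\zeta-\gamma+A+B}=M^{-A-B}$ to their difference. The first value contributes $O(M^{-A-B})$ to the difference.

In row 6, $\gamma+\zeta'=2B$ and $(1+\zeta')A=\gamma$. The second value gives the positive score $(\gamma-B)\ell+O(1)$. It contributes order $M^{-\zeta'}$ to the means and order $M^{-B}$ to their difference. The first value contributes $O(M^{-B})$ to the difference. This proves (15).

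The divergence between Bernoulli laws of means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. By (15) and the chain rule, the laws $\mathbb P_1,\mathbb P_2$ of the first $n$ rounds have $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=O(1)$. The Bretagnolle–Huber inequality then gives, for every $t\le n$,
$$\mathbb P_1(a_t\ne1)+\mathbb P_2(a_t=1)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}\gtrsim1.$$
Since $a_t$ is independent of $\alpha_t$, one of the two environments has expected regret $\gtrsim n\,\mathbb E[\alpha]/\ell$. This is $\gtrsim T/(M\ell)$ in row 6 and $\gtrsim T/M$ in the other rows.

**Tail conditions.** In rows 3–7, $n\pi$ is of the order of a positive power of $T$. In particular, it is of order $M^{2(\gamma-A-B)}$ in row 3 and $M^{2(\gamma-B)}$ in row 6. By a Chernoff bound, the second value occurs at most $2n\pi$ times, except with probability $\exp(-T^{\Omega(1)})$.

On this event, each tabulated value $(\alpha,\beta)$ occurs at most $\frac T2\min\{e^{-\alpha/A},e^{-|\beta|/B}\}$ times in the first $n$ rounds. This gives Assumption 2.1 for $x>1/T$. For $x\le1/T$, the assumption holds because $C>1$ and $T$ is large.

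The exceptional event contributes $o(1)$ to the expected regret. Hence some fixed admissible calibration sequence attains the bound. ∎

### C.2 Proof of Proposition 3.4

The construction is in the spirit of apple tasting (Helmbold et al., 2000). Contexts are uniform on $(e_0+e_k)/\sqrt2$ for $k\in[N]$. Let $\alpha_t=\min\{1,A\log C\}$ and $\theta_1=0$. Put $\Delta=N^{-B}$ and $n=\lfloor T/(2N)\rfloor\asymp N^{1+B}$.

In environment $0$, take $\theta_2=-\Delta e_0/2$ and zero offsets. In environment $k\in[N]$, take $\theta_2=(e_k-\Delta e_0)/2$. Its offset is $\pm B\log N$, with independent fair signs, on the first $n$ visits to context $k$, and zero otherwise. Assumption 2.1 holds for every choice of signs.

Stop the interaction after the $n$th visit to context $k$, or at $T$. Until then, the feedback laws in environments $0$ and $k$ differ only when arm 2 is played at context $k$. Both means are then $\frac12+O(\Delta)$. If $L_k$ counts these plays, the divergence between the stopped laws is $O(\Delta^2\,\mathbb E_0L_k)$.

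Fix a small constant $c>0$. If $\mathbb E_0L_k\ge c/\Delta^2$ for all $k$, then environment $0$ has expected regret $\gtrsim N/\Delta=N^{1+B}$.

Otherwise some $k$ has $\mathbb E_0L_k<cN^{2B}\lesssim cn$, where we use $B\le1$. For small $c$, the inequalities of Markov and Pinsker give $\mathbb P_k(L_k\le n/2)\ge1/2$. Context $k$ is visited at least $n$ times with probability $1-o(1)$, and arm 1 has a constant gap there. So environment $k$ has expected regret $\gtrsim n$ for some fixed choice of signs. ∎

### C.3 Proof of Proposition 3.5

Let $\Pi$ consist of the policies $z\mapsto\arg\max_i\langle z,\vartheta_i\rangle$ with $(\vartheta_i)\in\mathcal N^K$. Then $\log|\Pi|\le dK\log(17T)$, and some policy in $\Pi$ has score at least $s_t^\star-H/T$ in every round.

EXP4 has expected regret $O(\sqrt{KT\log|\Pi|})$ against each fixed policy, even for adaptively chosen rewards in $[0,1]$ (Bubeck & Cesa-Bianchi, 2012, Theorem 4.2). Let two independent copies choose $a_t$ and $a_t'$, and reward each copy when its arm wins. Their rewards sum to one, so adding the two guarantees gives
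$$\mathbb E\sum_t\big[\sigma(s_t^\star-s_{t,a_t})+\sigma(s_t^\star-s_{t,a_t'})-1\big]\lesssim K\sqrt{dT\log T}+H.$$
All score gaps lie in $[0,2H]$, where $\sigma(x)-\frac12\gtrsim x/H$. The claim follows. ∎
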